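# A Short Proof of the Polynomial Cost of Adaptation for $\mathcal X$-Armed Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadiji (2019) determined the best regret rates available to a continuum-armed bandit algorithm that does not know the Hölder regularity of the payoff. We give an elementary proof of this result. List the dyadic points of $[0,1]$, add a fictitious reward $B/j$ to the total of the $j$-th point, and play greedily. This rule is analysed by writing one inequality at the last pull of each arm. It attains Hadiji's finite-time bound with a smaller constant and a smaller logarithmic factor, and the proof uses no earlier regret bound.

## 1 Introduction

In a continuum-armed bandit problem, a player collects noisy values of an unknown function on $[0,1]$ and tries to make their sum large. Suppose the function is Hölder around a maximum, with constant $L$ and exponent $\alpha$. For a player who knows these parameters, the minimax regret after $T$ rounds grows like $T^{(\alpha+1)/(2\alpha+1)}$ [4]. Locatelli and Carpentier [8] showed that no algorithm has this rate for all $\alpha$. Hadiji [3] then found what remains possible. For any $B\ge\sqrt T$, a single algorithm has regret at most

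$$412\,(\log_2B)^{3/2}\max\big(B,\;TL^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)}\big)\tag{1}$$

for all $L$ and $\alpha$, and the choices $B=T^m$ give all the unimprovable rates. His algorithm runs a minimax finite-armed algorithm several times and passes information between the runs. This raises a question:

> *Does optimal adaptation require combining several algorithms?*

**Adaptation by a greedy rule.** It does not. We give arm $j$ an initial *credit* $a_j$ and always play the arm with the largest ratio (credit + total reward)/(number of pulls). Up to its last reward, an arm can lose no more than its credit against any level that the winning ratio stays above. The ratio of arm $k$ provides such a level, on average within $1/(8a_k)$ of that arm's mean. With $a_j=B/j$, these two facts give (1).

### 1.1 Related work

**Earlier proofs.** Hadiji's algorithm, MeDZO, restarts MOSS [1] on coarser and coarser grids and uses the empirical distributions of past regimes as extra arms. Zhu and Nowak [12] use the same scheme for bandits with many optimal arms. Zhu and Mineiro [11] recover (1), up to logarithms, by running the CORRAL master algorithm over base algorithms equipped with regression oracles. Each of these proofs rests on a regret theorem for its subroutine or its master algorithm.

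**Unequal treatment of arms.** The closest work is Lattimore's [5], which characterizes the achievable vectors of worst-case regrets against $K$ arms. The harmonic profile that we use appears there, and his unbalanced MOSS, run on our list of points, would also give a bound of the form (1). Its analysis uses peeling, stopping-time estimates for the number of pulls, and a split of the arms according to their gaps. Our Proposition 2 is a variant of his upper bound that needs none of these steps.

**Bonuses of order $1/n$.** The form of our index is due to Cowan and Katehakis [2]. They add $g(t)/n$ to the mean of an arm pulled $n$ times. They show that, almost surely and asymptotically, each suboptimal arm then costs $g(t)$ whatever its gap. Related indices are studied in [9, 10]. Using the lowest index of a good arm as a level is standard in analyses of MOSS [5, 6], and is central to the study of greedy selection by Li, Fan and Hong [7].

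### 1.2 Contributions and outline

Our contribution is the finite-time, last-pull analysis of this index with unequal credits, and the observation that it solves the adaptation problem directly. Its only probabilistic tools are Ville's and Jensen's inequalities.

Section 2 states the characterization of admissible rates (Theorem 1) and corrects one endpoint of the original statement. Section 3 describes the algorithm and its regret bound (Theorem 2), and Section 4 proves that bound in full. Appendices A and B complete the proof of Theorem 1 with the lower bound and the doubling trick, for which we claim no new idea.

The simplification comes from changing the algorithm. Since [3] states (1) for MeDZO, Appendix C also checks it for that algorithm by condensing Hadiji's argument. Nothing else depends on that appendix.

## 2 Setup, preliminary discussion

### 2.1 Notation and known results

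The mean payoff is a function $f:[0,1]\to[0,1]$ with maximum $M(f)$. In round $t$ the player picks $X_t\in[0,1]$ and observes $Y_t=f(X_t)+\varepsilon_t$. The noise is $(1/4)$-subgaussian:

$$\mathbb E\big[e^{\lambda\varepsilon_t}\mid\text{past},X_t\big]\le e^{\lambda^2/8}\qquad\text{for all }\lambda\in\mathbb R.\tag{2}$$

The regret is

$$\overline R_T=TM(f)-\mathbb E\sum_{t\le T}Y_t=\mathbb E\sum_{t\le T}\big(M(f)-f(X_t)\big).$$

It is nondecreasing in $T$ and at most $T$.

**Definition 1.** For $L,\alpha>0$, the class $\mathcal H(L,\alpha)$ consists of the functions $f$ having a maximizer $x^\star$ such that $M(f)-f(x)\le L|x-x^\star|^\alpha$ for all $x\in[0,1]$.

Suprema over $\mathcal H(L,\alpha)$ also range over the noise distributions satisfying (2).

**Ville's inequality.** If $(G_t)$ is a nonnegative supermartingale with $G_0=1$, then $\mathbb P(\exists t:G_t\ge u)\le 1/u$ for all $u>0$.

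### 2.2 Lower bounds and admissible rates

**Definition 2.** Let $\theta:(0,\infty)\to[0,1]$ be nonincreasing. An algorithm *achieves* $\theta$ if $\sup_{f\in\mathcal H(L,\alpha)}\overline R_T=O(T^{\theta(\alpha)+\eta})$ for all $L,\alpha,\eta>0$. An achievable $\theta$ is *admissible* if no other achievable function is pointwise at most $\theta$.

For $m\in[1/2,1]$, put

$$\theta_m(\alpha)=\max\Big(m,\;1-m\frac{\alpha}{\alpha+1}\Big).$$

**Theorem 1** (Hadiji [3]). *Every $\theta_m$, $m\in[1/2,1]$, is achievable, and every achievable function is pointwise at least one of them. The admissible functions are exactly the $\theta_m$ with $m\in[1/2,1)$.*

**Remark.** In [3], $\theta_1$ is also listed as admissible. It has to be excluded, because $\theta_1\equiv1$ while $\theta_{1/2}<1$ everywhere.

The theorem holds whether or not the player is told $T$. Its negative half follows from the next inequality, which goes back to [8] and is proved in Appendix A.

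**Proposition 1.** *If $\theta$ is achievable, then $\theta(\alpha)\ge1-\theta(\gamma)\,\alpha/(\alpha+1)$ for all $\alpha,\gamma>0$.*

## 3 An admissible greedy algorithm and its analysis

### 3.1 Greedy play with credits as a building block

Fix points $x_1,\dots,x_K\in[0,1]$ and credits $a_1,\dots,a_K>0$. Let $N_j(t)$ be the number of pulls of $x_j$ in the first $t$ rounds, and $S_j(t)$ the sum of the rewards from these pulls.

> **Algorithm 1 (Greedy with credits).** In round $t$, play $x_{I_t}$, where $I_t$ is any $j$ maximizing the index
> $$U_j(t-1)=\frac{a_j+S_j(t-1)}{N_j(t-1)}.$$
> An arm that has not been pulled has index $+\infty$.

**Proposition 2.** *For every $k\le K$ and $T\ge1$, Algorithm 1 satisfies*

$$Tf(x_k)-\mathbb E\sum_{t\le T}Y_t\;\le\;\frac{T}{8a_k}+\sum_{j=1}^Ka_j+K\Big(2+\frac{\ln T}2\Big).$$

### 3.2 Harmonic credits on the dyadic points

List the dyadic points level by level:

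$$x_1,x_2,x_3,\ldots=0,\;1,\;\tfrac12,\;\tfrac14,\;\tfrac34,\;\tfrac18,\;\tfrac38,\;\ldots$$

**Theorem 2.** *Let $T\ge1$ and $B\ge\sqrt T$. Run Algorithm 1 on the first $K=\lceil B\rceil$ dyadic points, with $a_j=B/j$. Then, for all $L,\alpha>0$,*

$$\sup_{f\in\mathcal H(L,\alpha)}\overline R_T\;\le\;3B(2+\ln B)+\frac98\,TL^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)}.\tag{3}$$

If $B\ge\sqrt2$, which is automatic for $T\ge2$, then $\log_2B\ge1/2$ and

$$6+\tfrac98+3\ln B\le17\log_2B\le25(\log_2B)^{3/2}.$$

So (3) implies (1), with $25$ in place of $412$. (For $T=1$, the expression (1) tends to $0$ as $B\downarrow1$, so a restriction of this kind is implicit in it.)

### 3.3 Discussion: anytime version and admissibility

When $T$ is unknown, fix $m\in[1/2,1]$. For $i=0,1,\dots$, run a fresh copy of the algorithm of Theorem 2 for $2^i$ rounds with $B=2^{im}$. Summing (3) over the copies gives the following bound (Appendix B).

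**Corollary 1.** *For all $T\ge1$ and $L,\alpha>0$, this algorithm satisfies*

$$\sup_{f\in\mathcal H(L,\alpha)}\overline R_T\le11\,(2+\ln T)\,T^m+\frac98(1+\log_2T)\,L^{1/(\alpha+1)}\,T^{1-m\alpha/(\alpha+1)}.$$

*In particular, it achieves $\theta_m$.*

## 4 Proof of Theorem 2

**Bounding the cost of learning (proof of Proposition 2).** Put $\mu=f(x_k)$ and

$$Z=\max_{0\le t<T}\big(\mu-U_k(t)\big)^+,\qquad W=\max_{t\le T}|\varepsilon_t|.$$

In every round, the index of the chosen arm is at least that of arm $k$, hence at least $\mu-Z$.

Take an arm $j$ that is pulled, and let $\tau\le T$ be the time of its last pull. Then

$$a_j+S_j(\tau-1)\ge(\mu-Z)\,N_j(\tau-1),$$

which also holds if $N_j(\tau-1)=0$. The last reward satisfies $Y_\tau\ge-W\ge(\mu-Z)-(1+W)$. Adding the two inequalities gives

$$S_j(T)\ge(\mu-Z)\,N_j(T)-a_j-(1+W).$$

This is trivially true for an arm that is never pulled. Summing over $j$, we get, on every sample path,

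$$T\mu-\sum_{t\le T}Y_t\;\le\;TZ+\sum_{j=1}^Ka_j+K(1+W).\tag{4}$$

It remains to bound $\mathbb EZ$ and $\mathbb EW$. Fix $z>0$. By (2) with $\lambda=-8z$,

$$G_t=\exp\Big(8z\big[(\mu-z)N_k(t)-S_k(t)\big]\Big)=\prod_{s\le t:\,I_s=k}e^{-8z\varepsilon_s-8z^2}$$

is a supermartingale with $G_0=1$. If $Z>z$, then $U_k(t)<\mu-z$ for some $t$, and for this $t$ we have $G_t>e^{8za_k}$. Ville's inequality gives $\mathbb P(Z>z)\le e^{-8za_k}$. Integrating over $z$ yields $\mathbb EZ\le1/(8a_k)$.

By Jensen's inequality and (2),

$$e^{2\mathbb EW}\le\sum_{t\le T}\mathbb E\big[e^{2\varepsilon_t}+e^{-2\varepsilon_t}\big]\le2Te^{1/2},$$

so $\mathbb EW\le1+\frac12\ln T$. Taking expectations in (4) proves Proposition 2. $\square$

**Bounding the approximation error.** Every point of $[0,1]$ is within $1/n$ of one of $x_1,\dots,x_n$. This is clear for $n=1$. If $2^r<n\le2^{r+1}$, these points include all multiples of $2^{-r}$ in $[0,1]$, so the distance is at most $2^{-r-1}\le1/n$.

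Let $f\in\mathcal H(L,\alpha)$, and set

$$\kappa=(LB)^{1/(\alpha+1)},\qquad A=TL^{1/(\alpha+1)}B^{-\alpha/(\alpha+1)}=\frac{T\kappa}B=TL\kappa^{-\alpha}.\tag{5}$$

If $\kappa>B$, then $\overline R_T\le T<A$ and we are done. Otherwise there is $k\le\lceil\kappa\rceil\le K$ with $|x_k-x^\star|\le1/\kappa$, and so $T\big(M(f)-f(x_k)\big)\le A$.

**Conclusion.** Apply Proposition 2 to this $k$. Since $k\le\kappa+1$, $K\le2B$ and $T\le B^2$,

$$\overline R_T\le A+\frac{A+B}8+B\big(1+\ln(2B)\big)+2B(2+\ln B)\le\frac98A+3B(2+\ln B).\qquad\square$$

## 5 Further considerations

**Local regularity.** The proof uses the Hölder condition at a single point, within distance $(LB)^{-1/(\alpha+1)}$ of $x^\star$. It is therefore enough to assume the condition on that neighbourhood.

**Higher dimension.** On $[0,1]^d$ with the sup norm, list the dyadic grids level by level. The grid of mesh $2^{-r}$ has $(2^r+1)^d$ points, so every point is within $2n^{-1/d}$ of one of the first $n$. The same proof gives (3) with $(L,\alpha)$ replaced by $(2^\alpha L,\alpha/d)$.

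# Supplementary material

## A Omitted proofs

### A.1 Proposition 1: lower bound on the rates

We use the construction of [8], a smooth peak against a hidden sharp one, and compare the two with Pinsker's inequality as in [3].

Take $\mathcal N(0,1/4)$ noise, and let $\mathbb P_0,\mathbb P_1$ be the laws of the first $T$ rounds under two payoffs $f_0,f_1$. We need two textbook facts [6, Chapters 14–15]. The chain rule gives

$$\mathrm{KL}(\mathbb P_0,\mathbb P_1)=2\,\mathbb E_0\sum_{t\le T}\big(f_0(X_t)-f_1(X_t)\big)^2.$$

Pinsker's inequality gives $\mathbb E_1V\le\mathbb E_0V+\sqrt{\mathrm{KL}(\mathbb P_0,\mathbb P_1)/2}$ for every statistic $V$ with values in $[0,1]$.

*Proof.* Consider an algorithm achieving $\theta$. Fix $b>\theta(\gamma)$ and put

$$K=\lceil T^{b/(\alpha+1)}\rceil,\qquad\Delta=\tfrac12(4K)^{-\alpha},\qquad f_0(x)=(\Delta-x^\gamma)^+.$$

Since $f_0\in\mathcal H(1,\gamma)$, the regret $R^0$ under $f_0$ is $o(T^b)$. For large $T$, $f_0$ vanishes on $[1/2,1]$, so each pull there costs $\Delta$. This half of the arm space contains $K$ disjoint open intervals of length $1/(2K)$. Let $J$ be the one least visited in $\mathbb P_0$-expectation, $c$ its centre, and $N$ its number of visits. Then

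$$\mathbb E_0N\le T/K\qquad\text{and}\qquad\mathbb E_0N\le R^0/(K\Delta).$$

Let $f_1(x)=\max\big(f_0(x),\,2\Delta-|x-c|^\alpha\big)$. This function has maximum $2\Delta$ at $c$ and belongs to $\mathcal H(1,\alpha)$. It equals $f_0$ outside $J$, and differs from $f_0$ by at most $2\Delta$ on $J$. Hence $\mathrm{KL}(\mathbb P_0,\mathbb P_1)\le8\Delta^2\,\mathbb E_0N$, and

$$\frac{\mathbb E_1N}T\le\frac1K+2\sqrt{\frac{\Delta R^0}K}\le\frac1K+2\sqrt{\frac{R^0}{T^b}}\longrightarrow0.$$

Under $f_1$, each pull outside $J$ costs at least $\Delta$. For large $T$ the regret under $f_1$ is thus at least $T\Delta/2$, which is of order $T^{1-b\alpha/(\alpha+1)}$. So $\theta(\alpha)\ge1-b\alpha/(\alpha+1)$. Let $b\downarrow\theta(\gamma)$. $\square$

### A.2 Theorem 1: admissible rate functions

*Proof.* Each $\theta_m$ is achievable by Corollary 1.

Let $\theta$ be achievable and $m=\inf\theta$. Proposition 1 gives $\theta(\alpha)\ge1-m\alpha/(\alpha+1)\ge1-m$ for all $\alpha$. Hence $m\ge1/2$ and $\theta\ge\theta_m$. If $\theta$ is admissible, then $\theta=\theta_m$, and $m<1$ by the remark after Theorem 1.

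Conversely, let $m\in[1/2,1)$ and let $\theta\le\theta_m$ be achievable. Then $\theta_{m'}\le\theta\le\theta_m$ for some $m'\in[1/2,1]$. Letting $\alpha\to\infty$ gives $m'\le m$. For small $\alpha$ we have $\theta_m(\alpha)=1-m\alpha/(\alpha+1)$, which gives $m'\ge m$. Hence $\theta=\theta_m$. $\square$

## B The anytime version: proof of Corollary 1

The first $T$ rounds are covered by the copies with $2^i\le T$, and there are at most $1+\log_2T$ of these. Apply (3) to each complete copy. Since

$$\sum_{i:\,2^i\le T}2^{im}\le\frac{T^m}{1-2^{-1/2}}\le\frac{11}3T^m,$$

the first terms add up to at most $11(2+\ln T)T^m$. Each second term is at most $\frac98L^{1/(\alpha+1)}T^{1-m\alpha/(\alpha+1)}$. $\square$

## C The bound (1) for MeDZO

Let $T\ge2$, $B\ge\sqrt T$ and $p=\lceil\log_2B\rceil$. Regime $i=1,\dots,p$ of MeDZO lasts $n_i=2^{p+i}$ rounds. It runs MOSS on the uniform distributions over $K_i=2^{p+2-i}$ equal cells, together with the $i-1$ empirical distributions of the plays in earlier regimes.

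A reward drawn from such an arm is $1$-subgaussian. On $K\le n$ arms with $1$-subgaussian rewards and means in $[0,1]$, MOSS has regret at most $39\sqrt{Kn}+K\le40\sqrt{Kn}$ in $n$ rounds [6, Theorem 9.1]. This is the only property of MOSS that we use.

*Proof.* Take $\kappa$ and $A$ from (5). If $T\le128B$ or $\kappa>B$, then (1) follows from $\overline R_T\le T$. Otherwise $B>128$, so $8\le p\le\frac87\log_2B$. The $p$ regimes cover at least $B^2\ge T$ rounds.

Since $K_i+i-1\le\min(n_i,pK_i)$, MOSS loses at most $C=40\sqrt p\,2^{p+1}$ against the best arm of each regime, conditionally on the earlier regimes. Let $r_i$ be the expected regret per round of the complete regime $i$. Comparing with the cell that contains $x^\star$ and with the stored distributions gives

$$r_i\le\frac C{n_i}+\min\Big(LK_i^{-\alpha},\;\min_{j<i}r_j\Big).$$

Hence $r_i\le C/n_i+LK_j^{-\alpha}+C/n_j$ for all $i$ and $j$: use $K_i\ge K_j$ if $i\le j$, and the bound on $r_j$ if $i>j$.

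The regimes begun by time $T$ have total length at most $2T+n_1\le3T$, and $C/n_j\le20\sqrt p\,K_j/B$. So, for every $j$,

$$\overline R_T\le pC+3T\big(LK_j^{-\alpha}+20\sqrt p\,K_j/B\big).$$

As $\kappa\le B$, some $j$ satisfies $\kappa\le K_j\le4\max(1,\kappa)$. With this choice and $T\le B^2$,

$$\overline R_T\le\big(160p^{3/2}+3+240\sqrt p\big)\max(B,A)\le191\,p^{3/2}\max(B,A)\le412(\log_2B)^{3/2}\max(B,A).\qquad\square$$
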